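# The Price of Systematicity in Plan Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting an old plan is attractive when few changes are needed. Hanks and Weld's adaptor SPA is systematic, meaning that it never meets a plan twice, and its cost was estimated as exponential only in the number of changes needed. That estimate supposes that a nearby solution lies at a small depth of the search tree. We ask whether any systematic adaptor can guarantee this.

We consider ground STRIPS problems, SPA's refinement and retraction moves, and every polynomial-time pruning rule that sees the input and its own branch but has no closed list. A rule's *stretch* $\alpha$ is the worst ratio between the depth of its shallowest solution and the number of moves needed. Its *redundancy* $R$ is the largest number of times one plan occurs in its tree. On instances of size $n$, stretch $O(n^\gamma)$ is attainable with $R=2^{O(n^{1-\gamma}\log n)}$. The exponent $1-\gamma$ is optimal: unless coNP ⊆ NP/poly, no rule has $\alpha\log(2R)=O(n^{1-\varepsilon})$ for any $\varepsilon>0$. A systematic rule with stretch 1 exists if and only if P = NP. A systematic rule with stretch $O(n)$ exists, but one with stretch $O(n^{1-\varepsilon})$ would imply NP = coNP.

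## 1. Introduction

A case-based planner retrieves a stored plan, fits it to a new problem, and modifies it until it works. Hanks and Weld (1995) describe the last phase as a walk in a graph of partial plans. A move either *refines* a plan by making a decision, or *retracts* a decision on which nothing else depends. Their algorithm, SPA, is meant to deliver two benefits:

- **SYSTEMATICITY**: No plan is considered twice, so the planner needs no table of plans already seen.

- **LOCALITY**: If $k$ adaptations suffice and the generative branching factor is $b$, the search costs roughly $(b+1)^k$, however large the stored plan is.

They prove the first and offer the second as a loose estimate (their Section 6.1). This paper asks whether the two are compatible.

### 1.1 Motivation

A systematic search keeps one route to each plan and discards the others. The estimate $(b+1)^k$ supposes that a short route survives.

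Hanks and Weld meet this tension in their Section 7.4. SPA never retracts after it has refined, so it cannot perform a sequence of repairs. They suggest moving the retractions to the front or giving up systematicity. Their Section 10.1 adds that systematicity may be one end of a spectrum. One might hope that a better pruning rule, or a modest amount of redundancy, would restore locality.

We show that in the worst case neither does, and we determine the spectrum. Our contributions are as follows. All concern ground problems, SPA's moves, and polynomial-time pruning without a closed list.

- We give a systematic adaptor with stretch $O(n)$, and adaptors with stretch $O(n^\gamma)$ and redundancy $2^{O(n^{1-\gamma}\log n)}$ (Theorem 1).

- We show that a systematic adaptor with stretch 1 exists exactly when P = NP (Theorem 2).

- Under the nondeterministic exponential time hypothesis, every systematic adaptor with polynomial stretch has instances whose only solution is $O(\log n)$ moves away but lies at depth $\Omega(n/\log n)$. Assuming only NP ≠ coNP, the gap is $n^\varepsilon$ against $n^{1-\varepsilon}$ (Theorem 3).

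- Our main result is that, unless coNP ⊆ NP/poly, the tradeoff of Theorem 1 is optimal up to $n^\varepsilon$ in the exponent (Theorem 4). Under the same assumption, breadth-first search with stretch $O(n^{1/2-\varepsilon})$ regenerates the same steps and links exponentially often *before* its first solution (Theorem 5).

- If NP ≠ coNP, the $n^\varepsilon$ against $n^{1-\varepsilon}$ gap persists when all retractions must come first, for adaptors whose solutions have disjoint completions (Theorem 6).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the adaptors, and Sections 5–7 prove the lower bounds. Section 8 credits related techniques, and Section 9 discusses scope and open questions.

## 2. Previous Work on the Cost of Adaptation

Nebel and Koehler (1995) showed that *conservative* adaptation, which must retain as much of the old plan as possible, can be harder than planning from scratch. Au, Muñoz-Avila, and Nau (2002) and Kuchibatla and Muñoz-Avila (2008) replied that derivational and transformational adaptors are not conservative, and so escape this bound. Liberatore (2005) proved that adaptation remains PSPACE-complete without conservatism. De Haan, Roubíčková, and Szeider (2013) classified its parameterized complexity.

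These hardness results concern the time needed to *find* a plan. They place no limit on the shape of an exponentially large search tree. Indeed, the unpruned tree is trivial to generate and contains every shortest route. We ask what must be lost when duplicates are removed from it, even if we then have unlimited time to search what remains.

Kambhampati (1993) studied a tradeoff between redundancy and commitment in generative planners, and found that systematic ones need not be fastest. We know of no earlier lower bound that relates redundancy to depth for all plan adaptors.

## 3. The Plan Graph and Its Search Trees

### 3.1 Data Structures

We use the ground version of the representation of McAllester and Rosenblitt (1991). An action has sets of preconditions, added propositions, and deleted propositions. A plan has *steps*, which are instances of actions. These include a step $S_0$ that adds the initial conditions and a step $S_\infty$ that needs the goals. A plan also has *decisions* of two kinds:

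- A *link* $S_i\xrightarrow{p}S_j$ supplies precondition $p$ of $S_j$ from a step that adds it, and orders $S_i<S_j$.

- A *protection* names a link $S_i\xrightarrow{p}S_j$ and a third step $S_t$ that adds or deletes $p$. It orders either $S_t<S_i$ or $S_j<S_t$.

The orderings must be acyclic, with $S_0$ first and $S_\infty$ last. Each precondition has at most one link, and every step other than $S_0$ and $S_\infty$ produces a link. Consequently every step other than $S_0$ has a path of links to $S_\infty$. We write $|P|$ for the number of decisions in $P$.

A precondition without a link is *open*. A link on $p$ is *threatened* if a third step that adds or deletes $p$ can be ordered between its ends. A *solution* has no open conditions and no threatened links.

Plans are *isomorphic* if a bijection of steps preserves actions and decisions. This can be tested in polynomial time, because a breadth-first traversal from $S_\infty$, taking preconditions in a fixed order, numbers the steps canonically. A plan's *skeleton* consists of its steps and links, up to isomorphism.

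### 3.2 Moves

A *refinement* either links an open condition to an existing or new step, or protects a threatened link. The result must be a plan. A new step receives the least unused index.

A *retraction* deletes one decision. If that is the last link produced by a step other than $S_0$, the step is deleted too. The decision must be *exposed*: no remaining decision may mention anything deleted. (Hanks and Weld's itemized definition omits links *into* the deleted step. We follow their informal definition, which covers them.)

An *instance* is a planning problem together with a starting plan $P$. Its size is $|P|$ plus the number of actions and proposition occurrences in the problem. Its *distance* $k$ is the least number of moves from $P$ to a solution. In all our hard instances, $P$ is obtained by SPA's fitting procedure from a solution to an earlier problem with the same actions.

### 3.3 Formal Properties: Stretch and Redundancy

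**Definition:** *An* adaptor *is a deterministic algorithm that receives an instance and a sequence of moves from $P$, and returns some of the moves available at the end of that sequence. It runs in time polynomial in the size of the instance and the length of the sequence. Its* search tree *consists of the sequences in which every move was returned by the adaptor.*

SPA with polynomial-time selection rules is an adaptor, since its UP and DOWN tags can be recomputed from the branch. An adaptor may also interleave refinements and retractions, consult the starting plan, and remember its whole branch. It cannot consult a closed list of plans found on other branches.

Let $D$ be the least depth of a solution in the search tree, or $\infty$ if there is none.

**Definition:** *The* stretch $\alpha(n)$ *is the supremum of $D/k$ over instances of size at most $n$ with $1\le k<\infty$. The* redundancy $R(n)$ *is the supremum, over instances of size at most $n$, of the number of nodes in the tree whose plans are isomorphic to any one plan. An adaptor is* systematic *if $R(n)=1$ for all $n$.*

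Finite stretch implies completeness. Stretch is a weak demand, since only one solution has to be shallow.

Logarithms are to base 2. The assumption coNP ⊄ NP/poly holds unless the polynomial hierarchy collapses (Yap, 1983). The nondeterministic exponential time hypothesis, NETH, says that for some $\delta>0$ no nondeterministic algorithm recognizes the unsatisfiable 3-CNF formulas with $m$ clauses in time $O(2^{\delta m})$ (Carmosino et al., 2016). The usual form counts variables, and is equivalent by sparsification (Impagliazzo, Paturi, & Zane, 2001).

## 4. Two Simple Adaptors

**Theorem 1:** *There is a systematic adaptor with stretch at most $2n+1$. For every rational $\gamma\in[0,1]$ there is an adaptor with stretch at most $2n^\gamma+1$ and redundancy $2^{O(n^{1-\gamma}\log n)}$.*

The first adaptor combines SPA's scheme of moving up and then down with reverse search (Avis & Fukuda, 1996).

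Every plan with a decision has an exposed one. Protections are always exposed. If there are none, take a link into a step that is minimal, in the plan's order, among steps with incoming links. Let `Parent(X)` be the result of retracting the canonically first exposed decision of $X$. This function arranges the isomorphism classes of plans in a tree, rooted at the plan with no decisions.

```
function KeptMoves(Branch): List of moves
1   X := the last plan on Branch
2   for each move available at X, with result Y, do
3       if Y is isomorphic to Parent(X), or Parent(Y) to X, then
4           if Y is isomorphic neither to the plan before X on Branch
            nor to the result of a move already collected then
5               collect the move
6   return the collected moves
```

Each branch is a walk in a tree that never reverses an edge. Distinct branches therefore end at distinct classes, and the adaptor is systematic.

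Call a plan *reduced* if no protection's ordering follows from its other orderings. The parent of a reduced plan $X$ is reduced, and $X$ is a refinement of it. This is clear when a link was retracted. When a protection was retracted, its ordering is not implied in the parent. Neither is the alternative ordering, because $X$ is acyclic. So the link is threatened in the parent.

A nearest solution has at most $|P|+k$ decisions. Dropping implied protections one at a time turns it into a reduced solution $Q$. The adaptor climbs from $P$ to the least common ancestor of $P$ and $Q$ and then descends to $Q$. Thus $D\le |P|+|Q|\le 2n+k$.

For the second adaptor, add to this search tree every sequence of at most $d=\lceil n^{1-\gamma}\rceil$ moves, where $n$ is the size of the instance. If $k\le d$ then $D=k$, and otherwise $D/k\le 1+2n/d$. Plans at these depths have polynomially many moves, so we have added $n^{O(d)}$ nodes. ∎

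## 5. Systematic Adaptors Take Detours

Our constructions exploit the rule that a step survives only while it serves a purpose. To keep a large subplan while replacing its consumer, an adaptor must attach it temporarily to something else.

### 5.1 Chains and Formulas

In Sections 5 and 6, every action adds one proposition and deletes none. Since every step produces a link, *the steps other than $S_0$ that add $p$ are no more numerous than the steps that need $p$*. We use this fact repeatedly.

A *chain of length $N$ for $c$* is a sequence of $N$ actions. Each of the first $N-1$ adds a fresh proposition that only the next one needs. The last adds $c$, and no other action does. A plan *holds* $c$ if it has a link labelled $c$.

**Lemma 1:** *A plan that does not hold $c$ contains no step of the chain for $c$. At least $N$ moves are needed to turn it into a plan containing the whole chain.*

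A path of links from a chain step to $S_\infty$ must use a link labelled $c$, and a move adds at most one step. ∎

A *formula* is a 3-CNF with $m\ge2$ nonempty clauses over the variables $x_1,\dots,x_{3m}$. Given chains for $c_1,\dots,c_m$, the *gadget* for a formula $\varphi$ has fresh propositions $y_1,\dots,y_{3m}$. For each variable $x_i$ and each truth value, it has an action that adds $y_i$ and needs $c_j$ for every clause $j$ satisfied by that value. One further action needs all the $y_i$, and we say that it *carries* $\varphi$.

**Lemma 2:** *Suppose a plan has at most one step carrying $\varphi$. If each $c_j$ is linked to a gadget step, then $\varphi$ is satisfiable. Conversely, if $\varphi$ is satisfiable, then at most $2m$ refinements beneath a newly added carrying step link every existing chain to a gadget step.*

At most one step adds each $y_i$, so the gadget steps form a partial assignment, which satisfies every clause. For the converse, add the steps for at most $m$ literals that satisfy all clauses, and one link per clause. ∎

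### 5.2 A Scaffold

Take a formula $\varphi$ and its gadget, a chain of length $L$ for $c_0$, and chains of length $N$ for $c_1,\dots,c_m$. The goals are $g,h,f$, and the remaining actions are these:

| Action | Needs | Adds |
|---|---|---|
| Old | $\mathit{old},\ c_0$ | $g$ |
| New | $c_0$ | $g$ |
| Keep | $c_1,\dots,c_m$ | $h$ |
| Lift | $\mathit{old},\ c_0$ | $h$ |
| Rest | nothing | $f$ |
| Guess | $\mathit{old},\ y_1,\dots,y_{3m}$ | $f$ |

The library plan consists of Old, Keep, Rest, and the chains. It solves the problem with initial condition $\mathit{old}$. The new problem has no initial conditions, so fitting deletes one link and yields $P$.

No solution of the new problem has a step that needs $\mathit{old}$. It follows that each proposition is needed by at most one step of a solution. So there is a unique solution $Q$, consisting of New, Keep, Rest, and the chains, with no protections.

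The *direct path* dismantles the chain for $c_0$, replaces Old by New, and rebuilds the chain. It has $2L+2$ moves.

**Lemma 3:** *If $\varphi$ is satisfiable, then $k\le 6m+14$. If it is unsatisfiable, then every path from $P$ to $Q$ contains a plan in which $g$ is open and some $c_j$, $0\le j\le m$, is not held.*

Suppose $\varphi$ is satisfiable. Replace Rest by Guess and use Lemma 2 to hold $c_1,\dots,c_m$ from the gadget. Retract the links into Keep, replace Keep by Lift, and link $c_0$ to Lift. This takes at most $3m+5$ moves. Four more moves unlink $c_0$ from Old, replace Old by New, and link $c_0$ to New. Now undo the first phase in reverse order.

Any path from $P$ to $Q$ contains a plan in which $g$ is open, and that plan has neither Old nor New. If it holds $c_0$, it contains Lift and therefore not Keep. If it also holds $c_1,\dots,c_m$, then $\varphi$ is satisfiable by Lemma 2. ∎

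### 5.3 Shortest Routes

**Theorem 2:** *A systematic adaptor with stretch 1 exists if and only if P = NP.*

Suppose such an adaptor exists. Set $L=3m+7$ and $N=2L+3$.

If $\varphi$ is unsatisfiable, a path to $Q$ of at most $2L+2$ moves holds $c_1,\dots,c_m$ throughout, by Lemma 1. By Lemma 3 it passes through a plan with neither Old, New, nor any step of the chain for $c_0$. It must delete $L+1$ steps before that plan and add $L+1$ afterward. This leaves no spare move and forces the order of the moves. So the direct path is the only shortest path, and it is in the search tree.

If $\varphi$ is satisfiable, the tree reaches $Q$ within $6m+14<2L+2$ moves. By systematicity the direct path is not in the tree. Running the adaptor along the direct path therefore decides satisfiability in polynomial time.

Conversely, suppose P = NP. Keep a sequence of moves exactly when it is lexicographically first among the shortest sequences reaching its isomorphism class. This is a coNP condition, so it can be tested in polynomial time. It is inherited by prefixes, since a better prefix could be substituted and the remaining moves carried over by the isomorphism. Every reachable class then occurs once, at its distance from $P$. ∎

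### 5.4 Long Detours

**Theorem 3:** *Fix a systematic adaptor with polynomially bounded stretch.*

1. *If NP ≠ coNP, then for each $\varepsilon>0$ there are infinitely many instances, of size $n$, with $k\le n^\varepsilon$ and $D\ge n^{1-\varepsilon}$.*
2. *If NETH holds, there are infinitely many instances with $k=O(\log n)$ and $D=\Omega(n/\log n)$.*

*The instances have a unique solution and no delete effects.*

Set $L=N$, so that $n=\Theta(mN)$. Call a branch of the search tree a *certificate* if it ends in $Q$ and has at least $N$ moves.

If $\varphi$ is unsatisfiable, Lemmas 1 and 3 give $N\le k\le 2N+2$. The stretch bound then provides a certificate of length polynomial in $n$, which we can check by running the adaptor along it. If $\varphi$ is satisfiable and $D<N$, there is no certificate, because $Q$ occurs only once in the tree.

So either infinitely many satisfiable formulas have $D\ge N$, or unsatisfiability is recognizable in nondeterministic time polynomial in $mN$. Satisfiable formulas have $k\le 6m+14$. For the first part, take $N=m^e$ with a constant $e>1/\varepsilon$. For the second, take $N=\lceil 2^{\delta m}\rceil$ with $\delta>0$ small enough that the second alternative contradicts NETH. ∎

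In particular, a systematic adaptor with stretch $O(n^{1-\varepsilon})$ would imply NP = coNP.

## 6. Does Redundancy Help?

The last proof fails as soon as a plan may occur twice, since the adaptor can keep a long route as well as a short one. Nevertheless, nothing short of exponential redundancy buys a polynomial improvement in stretch.

**Theorem 4:** *Unless coNP ⊆ NP/poly, there is no adaptor and no $\varepsilon>0$ for which*
$$\alpha(n)\,\log(2R(n))=O(n^{1-\varepsilon}).$$

We build a plan graph in which every short route passes through a long sequence of two-way choices. We then show that an adaptor cannot afford to discard most combinations of choices.

### 6.1 A Scaffold with Many Stages

The construction resembles a climber with three hands, two of which must always hold on. Its parameters are $m$, $N$, a number $M\le N$ with $M\equiv1\pmod 3$, and formulas $\varphi_{i,z}$ for $1\le i\le M$ and $z\in\{0,1\}$. We require $M+5\le 2^{\lfloor m/2\rfloor}$, which will hold because $M$ is polynomial in $m$ and $m$ is large. Fix distinct subsets $K_{-2},\dots,K_{M+2}$ of $\{1,\dots,m\}$, all of size $\lfloor m/2\rfloor$.

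For each residue $r$ modulo 3, *family $r$* consists of $2m$ propositions: the *addresses* $a_{r,1},\dots,a_{r,m}$ and the *clause propositions* $c_{r,1},\dots,c_{r,m}$. Each has a chain of length $N$.

The goals are $g_0,g_1,g_2$. An action Rest adds $g_1$ and needs nothing. There is also an action, *stage $i$*, for each $-1\le i\le M+2$. With $r=i\bmod 3$, it adds $g_r$ and needs:

- $a_{r,j}$ for $j\in K_i$;
- $a_{r-1,j}$ for $j\notin K_{i-1}$;
- all of family $r+1$;
- a fresh proposition $w_i$ if $1\le i\le M$, and otherwise $c_{r,1},\dots,c_{r,m}$;
- $\mathit{old}$, if $i\le M$.

There is one exception: we remove from the preconditions of stage $M+2$ everything that stage $M+1$ needs.

For $1\le i\le M$, two actions $\mathrm{Choose}_{i,0}$ and $\mathrm{Choose}_{i,1}$ add $w_i$. The action $\mathrm{Choose}_{i,z}$ carries $\varphi_{i,z}$, using its own gadget over $c_{r,1},\dots,c_{r,m}$.

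The point of this design is that stages $i$ and $i+1$ together need all three families, except that for $1\le i\le M$ the clause propositions of family $r$ are left to the gadget under stage $i$. Indeed, stage $i$ needs family $r+1$, stage $i+1$ needs family $r+2$, and they divide the addresses of family $r$ between them. The exception removes only preconditions that stage $M+1$ already has.

The library plan consists of stages $-1$ and $0$, Rest, and one copy of each chain, fully linked. It solves the problem with initial condition $\mathit{old}$. Removing that condition and its links gives our instance.

A solution must use Rest and stages $M+1$ and $M+2$. These need each proposition of each family exactly once, so the solution $Q$ is unique and has no protections. A *short path* is a sequence of fewer than $N$ moves from $P$ to $Q$.

**Lemma 4:** *There is a constant $\kappa\ge1$ for which the following hold.*

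1. *The instance has size at most $\kappa Nm$.*
2. *If for each $i$ at least one of $\varphi_{i,0},\varphi_{i,1}$ is satisfiable, then $k\le\kappa Mm$.*
3. *For each $1\le i\le M$, a short path contains a plan whose stages are exactly $i$ and $i+1$. The first such moments satisfy $\tau_1<\dots<\tau_M$. At moment $\tau_i$ the plan contains exactly one step $\mathrm{Choose}_{i,z_i}$, and $\varphi_{i,z_i}$ is satisfiable.*

The first part is a direct count.

For the second, retract Rest and do the following for $i=1,\dots,M+2$. Add stage $i$ and link it to the existing chains that it needs. If $i\le M$, add a Choose step with a satisfiable formula and apply Lemma 2. Stages $i-1$ and $i$, with their gadgets, now hold every chain. So stage $i-2$ and its gadget can be removed by exposed retractions, starting with the links from the chains. Each round takes $O(m)$ moves. Adding Rest at the end gives $Q$.

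For the third part, Lemma 1 shows that every plan on a short path holds all three families. A plan has at most one stage of each residue. A lone stage $i$ does not need $a_{r,j}$ for $j\notin K_i$, so at least two stages are always present.

Suppose there are exactly two. Name them $i$ and $i'$ so that their residues are $r$ and $r+1$. An address $a_{r,j}$ can be held only if $j\in K_i$ or $j\notin K_{i'-1}$. Hence $K_{i'-1}\subseteq K_i$, which forces $i'=i+1$.

Neither stage $i+1$ nor its gadget needs a clause proposition of family $r$. If $1\le i\le M$, these must therefore all be held beneath the one Choose step of stage $i$. Its formula is satisfiable by Lemma 2.

A move adds or removes at most one stage. Between successive two-stage plans on the path, any intervening plans all have the same three stages. So successive pairs $\{i,i+1\}$ and $\{j,j+1\}$ intersect, and $|i-j|\le1$. The path begins with $i=-1$ and ends with $i=M+1$. It therefore visits every value in between, and its first visits occur in increasing order. ∎

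We call $(z_1,\dots,z_M)$ the *signature* of the short path. The moves up to $\tau_i$ determine $z_1,\dots,z_i$.

### 6.2 Nondeterministic Tests

A nondeterministic circuit can confirm that a branch is in the search tree. The next lemma, a standard use of the minimax theorem, says that such confirmations rarely disappear when unsatisfiable formulas are exchanged for satisfiable ones.

**Lemma 5:** *For all $m$, $\sigma$, and $0<\eta<1$, one of the following holds.*

1. *A nondeterministic circuit of size polynomial in $m$, $\sigma$, and $1/\eta$ recognizes the unsatisfiable formulas with $m$ clauses.*
2. *There are distributions $\mathcal U$ on unsatisfiable formulas and $\mathcal Y$ on satisfiable formulas with the following property. Suppose a nondeterministic circuit of size at most $\sigma$ receives independently drawn formulas. Changing $q$ of their distributions from $\mathcal U$ to $\mathcal Y$ lowers its acceptance probability by at most $q\eta$.*

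Consider a finite zero-sum game. One player picks an unsatisfiable $\varphi$ and a satisfiable $\psi$. The other picks a nondeterministic circuit $C$ of size at most $\sigma$ on one formula, and receives $C(\varphi)-C(\psi)$.

If the value is at most $\eta$, let $\mathcal U$ and $\mathcal Y$ be the marginals of the first player's optimal strategy. This gives the second alternative for a single input. For several inputs, change one distribution at a time, fixing the other inputs and averaging over them.

Otherwise, some distribution on circuits accepts every unsatisfiable formula with probability at least $\theta+\eta$ and every satisfiable one with probability at most $\theta$, for some $\theta$. There are $2^{O(m\log m)}$ formulas. By Hoeffding's inequality and a union bound, some sample of $O(\eta^{-2}m\log m)$ circuits estimates all these probabilities with error below $\eta/2$. Accept when at least a fraction $\theta+\eta/2$ of the sample accepts. This condition is monotone in the circuits' answers, so guessing their witnesses gives a nondeterministic circuit. ∎

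### 6.3 The Tradeoff

We now prove Theorem 4. Suppose an adaptor satisfies the bound. For large $m$, put
$$n=m^{\lceil3/\varepsilon\rceil},\qquad N=\lfloor n/(\kappa m)\rfloor .$$
Let $M$ be the least integer congruent to 1 modulo 3 with $2^M\ge4R(n)$. Then
$$\alpha(n)\,\kappa Mm=O(n^{1-\varepsilon}m)=O(n/m^2),$$
which is less than $N$. In particular $M\le N$. By Lemma 4, the search tree contains a short path whenever each position $i$ has a satisfiable formula.

For $z\in\{0,1\}^M$, let $E_z$ be the event that the tree contains a short path with signature $z$. A nondeterministic circuit of size $\sigma$ polynomial in $m$ tests $E_z$: it builds the instance from the formulas, guesses the path, and runs the adaptor along it. Apply Lemma 5 with $\eta=1/(2M)$, and suppose its second alternative holds.

Draw $z$ uniformly. Then draw each $\varphi_{i,z_i}$ from $\mathcal Y$ and each $\varphi_{i,1-z_i}$ from $\mathcal U$, independently. A short path is in the tree, and by Lemma 4 its signature can only be $z$. So $\Pr[E_z]=1$.

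Now draw the formulas $\varphi_{i,1-z_i}$ from $\mathcal Y$ as well. Lemma 5, applied for each fixed $z$, gives $\Pr[E_z]\ge1-M\eta=1/2$.

But all $2M$ formulas now have the same distribution, so $z$ is independent of the instance. Paths with different signatures are different nodes, and all of them end in $Q$. At most $R(n)$ signatures occur, so $\Pr[E_z]\le R(n)/2^M\le1/4$.

This contradiction shows that the first alternative of Lemma 5 holds for every large $m$. Hence coNP ⊆ NP/poly. ∎

### 6.4 Is the Redundancy Ever Visited?

A planner stops at its first solution, so it might never meet the copies of $Q$ counted above. We next consider only nodes that breadth-first search must generate.

Let $W(n)$ be the largest number of nodes of depth less than $D$ that share a skeleton, over instances of size at most $n$ with $1\le k<\infty$.

**Theorem 5:** *Unless coNP ⊆ NP/poly, there is no adaptor and no $\varepsilon>0$ for which*
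$$\alpha(n)^2\,\log(2W(n))=O(n^{1-\varepsilon}).$$

**Lemma 6:** *If $n\ge\kappa Nm$, the instance of Section 6.1 has $n^{O(m)}$ skeletons.*

There are at most $(M+6)^3\,2^{O(m)}$ choices for the steps and links outside the chains. Those steps have $O(m)$ preconditions in the three families. Take these preconditions in order, and follow the links backward from each. We meet a run of at most $N$ steps not seen before. The run then either stops or joins one of $O(m)$ earlier runs, at a position determined by its length. Every chain step lies on a run, so there are $(Nm)^{O(m)}$ possibilities. ∎

To prove the theorem, suppose an adaptor satisfies the bound. For large $m$, put $n=m^{\lceil6/\varepsilon\rceil}$, $N=\lfloor n/(\kappa m)\rfloor$, and $\alpha=\alpha(n)$. By Lemma 6, at most $V=W(n)\,n^{O(m)}$ nodes have depth less than $D$. Set
$$s=\lceil\log 2V\rceil,\qquad B=\lceil17\kappa\alpha m\rceil,\qquad L=Bs .$$
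Let $M$ be the least integer congruent to 1 modulo 3 with $M\ge2L$, so that $M\le4L$. Since $s=O(m^2\log 2W(n))$, we have
$$5\kappa\alpha mL=O\bigl(\alpha^2m^4\log 2W(n)\bigr)=O(n/m^2),$$
which is less than $N$. Thus $M\le N$. Whenever each position has a satisfiable formula, $D\le4\kappa\alpha mL$ and $D+L<N$.

Divide positions $1,\dots,L$ into $B$ consecutive blocks of length $s$. Apply Lemma 5 with $\eta=B/(4N)$ and with $\sigma$ a polynomial large enough for the tests below. Suppose the second alternative holds.

In *experiment $b$*, for $0\le b\le B$, draw $z$ uniformly and each $\varphi_{i,z_i}$ from $\mathcal Y$. Draw $\varphi_{i,1-z_i}$ from $\mathcal Y$ if $i$ is in the first $b$ blocks, and from $\mathcal U$ otherwise. Write $\mathbb E_b$ for expectation in this experiment.

Fix $b\ge1$. Let $D'$ be the least length of a short path in the tree whose signature agrees with $z$ on block $b$, or $N$ if there is none. In experiment $b-1$ we have $D'=D$. For fixed $z$ and $j<N$, the event $D'\le j$ has a nondeterministic test of polynomial size. Summing Lemma 5 over $j$ gives
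$$\mathbb E_b[D']\le\mathbb E_{b-1}[D]+Ns\eta=\mathbb E_{b-1}[D]+L/4 .$$

In experiment $b$, the restriction of $z$ to block $b$ is uniform and independent of the instance. A short path makes at least $M-bs\ge L$ moves after moment $\tau_{bs}$. If its length is less than $D+L$, its node at that moment has depth less than $D$. That node determines the signature on block $b$.

So at most $V\le2^s/2$ values of this restriction give $D'<D+L$. Since always $D'\ge D$,
$$\mathbb E_b[D']\ge\mathbb E_b[D]+L/2 .$$

Together the two inequalities give $\mathbb E_b[D]\le\mathbb E_{b-1}[D]-L/4$. Therefore
$$\mathbb E_B[D]\le4\kappa\alpha mL-BL/4<0,$$
which is impossible. As before, coNP ⊆ NP/poly follows. ∎

The proof uses the bound on $W$ only for instances that are easy with a closed list. Deleting the moves that involve protections from a path to $Q$ leaves a path to $Q$. So breadth-first search that ignores threats and detects duplicates finds a shortest route after $n^{O(m)}=2^{O(n^\varepsilon)}$ plans, by Lemma 6.

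## 7. Retracting First

Our scaffolds interleave refinements with retractions. Perhaps an adaptor that performs all its retractions first, as SPA does, should be compared only with routes of the same shape.

Call a path *retract-first* if no retraction follows a refinement. Let $k^{\uparrow}$ be the least length of such a path to a solution. Call an adaptor *strongly systematic* if no two solution nodes of its tree have a common completion, meaning a common linearization as a sequence of actions. This is the form of systematicity described in Hanks and Weld's introduction, required here only of solutions.

**Theorem 6:** *Fix a strongly systematic adaptor whose branches are all retract-first and for which $D/k^\uparrow$ is polynomially bounded. If NP ≠ coNP, then for each $\varepsilon>0$ there are infinitely many instances with $k^\uparrow\le n^\varepsilon$ and $D\ge n^{1-\varepsilon}$.*

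The difficulty now lies in deciding which step of the new plan an old step should become.

Given $\varphi$, take chains of length $N$ for $c_1,\dots,c_m$. Let the first action of each chain need a fresh initial condition, and let every chain action delete its precondition. Each chain action can then be executed at most once, and Lemma 1 still holds.

For each variable, let $C^+$ and $C^-$ be the sets of $c_j$ whose clauses are satisfied when the variable is true and false respectively. Give the variable its own copy of the following actions and of all their other propositions.

| Action | Needs | Adds | Deletes |
|---|---|---|---|
| True | $t,\ C^+$ | $a$ | $t$ |
| False | $f,\ C^-$ | $b$ | $f$ |
| Join | $a,\ b$ | $p$ | $a,\ b$ |
| Use | $p,\ u$ | $g$ | $u$ |
| Clear | $g,\ w$ | $a,\ f,\ h$ | $p,\ w$ |

For each variable, the old problem has initial conditions $t,f,u$ and goals $g,p$. The library plan has the chains and one step each of True, False, Join, and Use. True and False supply Join, which supplies both Use and the goal $p$. There are no threats.

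The new problem has initial conditions $t,b,u,w$ and goals $g,p,h$. Fitting deletes the links on $f$ and yields $P$.

**The solutions.** In the new problem, the executable sequences of one variable's actions are prefixes of

> True, Join, Use, Clear, False, Join,

and only the whole sequence achieves that variable's goals. Every solution therefore has these six steps for each variable, and each chain step once.

In a solution, the producer of a link is the last step before its consumer that adds the proposition. So the links are determined too. They order each variable's six steps totally, and thereby resolve every potential threat. Any protection must agree with that order. All solutions thus have the same skeleton $Q$ and the same completions, and a strongly systematic tree has at most one solution node.

In $Q$, the first Join is supplied by True and $S_0$. The second is supplied by Clear and False.

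**Satisfiable formulas.** Fix a satisfying assignment.

- For a true variable, retract the link from Join to the goal, and remove False. What remains embeds in $Q$, with Join as the first Join.
- For a false variable, remove Use and True. What remains embeds in $Q$, with Join as the second Join.

A step is removed by retracting its incoming links and then its outgoing link. Every chain keeps a link to a surviving step, so these retractions are exposed. Adding the missing links of $Q$, working backward from the goal, completes the path. Hence $k^\uparrow=O(m)$.

**Unsatisfiable formulas.** Consider the plan at which a retract-first path to a solution turns from retracting to refining. It is contained both in $P$ and in the solution.

If it had both True and False for some variable, both would still supply the same Join, since these are their only outgoing links in $P$. No solution has such a Join. So the surviving True and False steps form a partial assignment, and some $c_j$ is not held. By Lemma 1, the path has at least $N$ moves.

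Finally, $n=\Theta(mN)$, and retracting everything shows that $k^\uparrow\le|P|+|Q|=O(n)$. The certificate argument of Theorem 3 now applies, with $N=m^e$ for a large constant $e$. ∎

## 8. Related Work

Removing duplicates by inspecting only the current branch is known in heuristic search as move pruning (Taylor & Korf, 1993; Holte & Burch, 2014). Herbreteau, Larroze-Jardiné, and Walukiewicz (2025) proved that near-minimal partial-order reductions of concurrent systems are hard to compute. Paterson and Razborov (1991) showed that recognizing shortest braid words is coNP-complete, an obstacle to canonical shortest routes that is similar in spirit to Theorem 2. Our scaffolds borrow from reconfiguration problems the idea of changing an assignment while keeping every constraint satisfied (Gopalan et al., 2009).

The principle behind Theorem 4 comes from work on reducing the number of NP witnesses. Hemaspaandra et al. (1996) showed that nondeterministically selecting a unique witness collapses the polynomial hierarchy. Naik et al. (1998) treated bounded numbers of outputs. Dell et al. (2013) and Ben Daniel (2026) studied randomized isolation. Combining the minimax theorem with a hybrid argument is familiar from instance compression (Drucker, 2015), and we claim no novelty for Lemma 5. Our contribution is to force a long sequence of such selections into every short route of the plan graph, and to do so compactly enough to match Theorem 1.

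## 9. Conclusions

Systematicity is indeed one end of a spectrum. For ground problems and SPA's moves, and assuming coNP ⊄ NP/poly, the best redundancy at stretch $O(n^\gamma)$ is exponential in $n^{1-\gamma}$, up to $n^\varepsilon$ in the exponent. This is achieved by a naive method: try all short sequences of moves, and fall back on a systematic search.

### 9.1 On the scope of the results

The bounds are worst-case, and they concern routes rather than the difficulty of planning. Our instances are easy to solve from scratch. Ground problems are a special case of problems with variables, so the lower bounds apply to those as well. We have proved the upper bounds only for ground problems.

The temporary steps of Section 6 cannot be executed in the new problem, but this is inessential to Theorems 4 and 5. Adding a chain of length $N$ for $\mathit{old}$ makes every action executable. It creates no other solution within fewer than $N$ moves, and both proofs go through.

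A planner can step outside our model by keeping a closed list or by spending more than polynomial time per node. It can also change the graph, for example by retaining steps that currently serve no purpose.

### 9.2 Future work

- Theorem 5 has $\alpha^2$ where Theorem 4 has $\alpha$. We do not know the exact tradeoff for nodes generated before the first solution.

- Theorem 6 treats only strongly systematic adaptors. How much redundancy is needed to compete with retract-first routes?

- Does a comparable lower bound hold when arbitrary decisions may be retracted and superfluous steps retained?
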